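# Optimal Approximation Rates for Reference-Based Almost Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Stepanyan approximated $m$th order reference-based almost stochastic dominance constraints by Bernstein polynomials of degree $n$. Their error bound is at best of order $n^{-1/2}$, and is of order $n^{-1/4}$ for the square-root reference utility. We determine the best rate attainable with $n$ basis functions. For every Hölder continuous reference utility, splines adapted to the benchmark give error $O(n^{-2})$ and retain the quadratically constrained linear subproblem. No model of the original form has a better rate. If a constant offset is allowed in the constraint, the optimal rate is $n^{-\max\{2,\,m-1/2\}}$, and we attain it explicitly. Without the Hölder condition the error is $O(1/n)$, which is again optimal in the worst case.

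## 1 Introduction

An outcome $X$ dominates a benchmark $Y$ in the $m$th order if it is weakly preferred under every increasing utility whose first $m$ derivatives alternate in sign. The reference-based almost stochastic dominance (RSD) of Hu and Stepanyan (2015, 2017) consults only the utilities near a reference utility $r$. To optimize under an RSD constraint, one replaces this set of utilities by a finite-dimensional one.

Let $\Psi(\delta)$ and $\Psi_n(\delta)$ be the sets of decisions that satisfy the exact and the approximate constraint with margin $\delta$. Theorem 2 of Hu and Stepanyan (2015) states that Bernstein polynomials of degree $n$ give

$$\Psi_n(\delta)\subseteq\Psi(0)\subseteq\Psi_n(0)\subseteq\Psi(-\delta)\tag{1}$$

whenever $\delta\ge\Lambda(n)$. On the support $[0,1]$, $\Lambda(n)=4K\,r(n^{-1/2})(1+1/n)$, where the possibly large constant $K$ bounds the ratio of an admissible utility to $r$. This bound never decays faster than $n^{-1/2}$, and it can decay arbitrarily slowly.

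A simple example shows where accuracy can be gained. Suppose that an investor compares

- $X$: an arbitrary lottery with payoffs in $[0,1]$,
- $Y$: a sure payment of $1/2$.

Replace her concave utility $u$ by the broken line through its values at $0$, $1/2$ and $1$. The broken line may be far from $u$. However, it values $Y$ correctly and never overvalues $X$, so it rejects every lottery that $u$ rejects. An approximation from below therefore needs to be accurate only on average under the benchmark.

We extend this observation to all orders and all benchmarks, and obtain the following results.

- An explicit spline model satisfies (1) with $\delta=O(1/n)$ for every reference utility, and with $\delta=O(n^{-2})$ for every Hölder continuous one. The dependence on $K$ drops from linear to logarithmic (Theorem 1).
- For $m\ge3$ and a Hölder continuous reference, a model with a constant offset satisfies (1) with $\delta=O(n^{-(m-1/2)})$ (Theorem 2).
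- These rates are optimal. The offset is necessary to pass $n^{-2}$, and the Bernstein model cannot pass $1/n$ (Theorem 3).

In the literature on preference robust optimization, the closest error bounds known to us concern piecewise linear approximation (Wu and Xu 2022, Wu et al. 2023, Guo et al. 2024). They assume uniformly Lipschitz utilities and are of first order in the mesh size. The shape-preserving polynomial estimate of Kopotun et al. (2016) is also of order $1/n$ for a square root or a kink. For second order dominance, Dentcheva and Ruszczyński (2003) showed that it suffices to test at the atoms of a discrete benchmark, which is the idea behind the example above. Post and Kopa (2013) used piecewise polynomial utilities for higher orders. Lakshmanan et al. (2025) gave exact test points, but these depend on $X$.

We also borrow from approximation theory. Free knots are known to approximate a single convex function at a quadratic rate (Rote 1992). The exponent $m-1/2$ is that of the widths of the Sobolev class $W_1^m$ in the uniform norm (see Kashin 1977), and Section 4 adapts the multilevel discretization used for such widths (Maiorov 1975). Saturation at $n^{-2}$ is known for shape-preserving widths (Konovalov and Leviatan 2003), and our proof of it uses Korovkin's quadratic test functions. Widths alone do not determine the accuracy in (1): for $m=2$ the uniform width has order $n^{-3/2}$, whereas we obtain $n^{-2}$.

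Section 2 recalls RSD. Sections 3 and 4 construct the two models, and Section 5 proves the lower bounds. Section 6 evaluates the guarantees for a portfolio problem, and Section 7 closes the paper.

## 2 Reference-Based Almost Stochastic Dominance

After an affine change of variable, all outcomes lie in $[0,1]$. Fix $m\ge2$, $\epsilon\in(0,1]$, $M>1$ and a probability measure $\mu$. Put $K=M/(1-\epsilon)\in(1,\infty]$. RSD requires $\mathbb E u(X)\ge\mathbb E u(Y)$ for every continuous $u$ such that

- (A1) $(-1)^{i-1}u^{(i)}\ge0$ on $(0,1]$ for $i=1,\dots,m$;
- (A2) $u(0)=0$ and $u(1)=1$;
- (A3) $\|u-r\|_{L_2(\mu)}\le\epsilon$;
- (A4) $u\le Kr$, a condition that is void when $\epsilon=1$.

As in the original theorem, $r$ satisfies (A1) and (A2). The case $\epsilon=1$ is classical stochastic dominance.

Let $p_k(x)=1-(1-x)^k$ and $g_t(x)=1-(1-x/t)_+^{m-1}$. We call

$$u=\sum_{k=1}^{m-2}q_kp_k+\int_{(0,1]}g_t\,\nu(dt),\qquad q_k\ge0,\quad\nu\ge0,\quad\sum_kq_k+\nu((0,1])=1,\tag{2}$$

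a *mixture*. Mixtures are continuous, nondecreasing and concave. Let $\mathfrak U$ be the set of mixtures that satisfy (A3) and (A4). The next proposition rests on a classical representation (cf. Williamson 1956). It shows that working with $\mathfrak U$ changes no worst-case expected utility.

**Proposition 1.** *The functions satisfying (A1)–(A4) form a uniformly dense subset of $\mathfrak U$.*

*Proof.* Let $u$ satisfy (A1) and (A2). For $x>0$, Taylor's formula at $1$ gives

$$1-u(x)=\sum_{k=1}^{m-1}\frac{|u^{(k)}(1)|}{k!}(1-x)^k+\int_0^1(1-x/t)_+^{m-1}\,\frac{t^{m-1}|u^{(m)}(t)|}{(m-1)!}\,dt .$$

Letting $x\downarrow0$ shows that the weights have total mass one. Since $p_{m-1}=g_1$, this is (2).

Conversely, let $u\in\mathfrak U$ and $0<\lambda<1$. The finite differences of $(1-\lambda)u+\lambda r$ alternate in sign up to order $m$, so its Bernstein polynomials satisfy (A1) and (A2). They lie below it by concavity, which gives (A4). They converge to it uniformly, which gives (A3) for large degrees. Now let $\lambda\downarrow0$. □

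For $t\in(0,1]$ define

$$w(t)=\min\{1,Kr(t)\},\qquad\Gamma=\int_0^1\sqrt{w(t)}\,\frac{dt}{t}.$$

Since $w(t)\ge t$, we have $\Gamma\in[2,\infty]$. Since $g_s(t)=1$ for $s\le t$, every $u\in\mathfrak U$ satisfies

$$\nu((0,t])\le u(t)\le w(t).\tag{3}$$

Some results use the Hölder condition

$$\epsilon<1\quad\text{and}\quad r(x)\le Ax^\alpha\ \text{ on }[0,1]\text{ for some }A,\alpha>0.\tag{H}$$

It covers power utilities and all Lipschitz utilities. Direct integration shows that (H) implies $\Gamma\le(2+\log(KA))/\alpha$.

## 3 Approximation of the RSD Constrained Model

### 3.1 Exact and Approximate Models

Let $X(z)$ be the outcome of a decision $z\in\mathfrak Z$, and let $P_Y$ be the law of the benchmark. Put

$$\Pi(z,u)=\mathbb E[u(X(z))-u(Y)],\qquad\pi(z)=\inf_{u\in\mathfrak U}\Pi(z,u),\qquad\Psi(\delta)=\{z\in\mathfrak Z:\pi(z)\ge\delta\}.$$

The RSD constrained problem maximizes an objective $f$ over $\Psi(0)$.

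A *model of size $n$* consists of bounded Borel functions $\phi=(\phi_1,\dots,\phi_n)^T$, a set $\mathfrak C\subseteq\mathbb R^n$ and an offset $\gamma\ge0$. These may depend on $m,\epsilon,M,\mu,r$ and $P_Y$, but not on $X(\cdot)$. The model defines

$$\pi_n(z)=\gamma+\inf_{c\in\mathfrak C}\Pi(z,c^T\phi),\qquad\Psi_n(\delta)=\{z\in\mathfrak Z:\pi_n(z)\ge\delta\}.$$

It is *homogeneous* if $\gamma=0$, as the Bernstein model is. The inclusions (1) follow from

$$\pi(z)\le\pi_n(z)\le\pi(z)+\delta\qquad\text{for all }z.\tag{4}$$

### 3.2 Approximation using Benchmark-Adapted Splines

Let $W$ have the law $\rho=(P_Y+\epsilon^{-2}\mu)/(1+\epsilon^{-2})$. Let $B$ be independent of $W$, with the Beta$(2,m-2)$ law if $m\ge3$ and $B=1$ if $m=2$. Put $Z=W/B$.

Given an integer $N\ge1$, the knot set $T$ consists of

- the point $1$;
- the lower $j/N$-quantiles of $Z$, for $1\le j<N$, that lie in $(0,1)$;
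- if $\Gamma<\infty$, the points $s_j$ with $\int_0^{s_j}\sqrt{w(t)}\,dt/t=j\Gamma/N$, for $1\le j<N$.

The basis consists of $\phi_1=r$, the polynomials $p_1,\dots,p_{m-2}$, and the splines $g_t$ with $t\in T$. Its size is $n\le2N+m-2$. Write $c^T\phi=c_1r+v_c$, and set

$$\delta_N=2(1+\epsilon^{-2})\min\Big\{\frac1N,\frac{\Gamma}{N^2}\Big\},\qquad\lambda=\min\{1,\delta_N/2\},\qquad\eta=\lambda(1-1/K).$$

For $m\ge3$, choose a grid $0=x_0<x_1<\dots<x_I=1$ with $x_1\le\eta\min T/m$ and $x_i\le(1+\sqrt\eta)x_{i-1}$ for $i\ge2$. The set $\mathfrak C$ is given by the following conditions.

- (B1) $c\ge0$ and $\sum_jc_j=1$.
- (B2) $\|c^T\phi-r\|_{L_2(\mu)}^2\le\epsilon^2$.
- (B3) If $m=2$, then $v_c(t)\le(K-c_1)r(t)$ for $t\in T$. If $m\ge3$, then
$$v_c(x_{i-1})+v_c'(x_{i-1})(x_i-x_{i-1})\le(K-c_1)r(x_i),\qquad i=1,\dots,I.$$

Condition (B3) is omitted when $\epsilon=1$. We take $\gamma=0$. Thus $\pi_n(z)$ is the value of a linear program with one additional convex quadratic constraint.

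**Proposition 2.** *If $c\in\mathfrak C$, then $c^T\phi\in\mathfrak U$.*

*Proof.* Only (A4) needs checking. For $m=2$, the function $v_c$ is affine between consecutive points of $\{0\}\cup T$, while $(K-c_1)r$ is concave. Hence (B3) gives $v_c\le(K-c_1)r$.

For $m\ge3$, concavity of $v_c$ and (B3) give $v_c\le(K-c_1)r$ at every grid point. The tangent to $v_c$ at $x_{i-1}$ therefore lies below $(K-c_1)r$ at both ends of $[x_{i-1},x_i]$, and hence on the whole interval. The function $v_c$ lies below this tangent. □

### 3.3 Relationship between the Exact Model and the Spline Model

**Theorem 1.** *For every $m\ge2$, every reference utility and every benchmark, the spline model satisfies (4), and hence (1), with*

$$\delta=\delta_N=2(1+\epsilon^{-2})\min\Big\{\frac1N,\frac{\Gamma}{N^2}\Big\}.$$

*In particular, under (H), $\delta_N\le2(1+\epsilon^{-2})(2+\log(KA))/(\alpha N^2)$.*

The proof rests on two lemmas. The first rounds a utility downward by interpolating in the reciprocal of the knot. The second bounds the loss caused by (B3).

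**Lemma 3.1.** *For every $u\in\mathfrak U$ there is a mixture $\tilde u\le u$ whose measure is carried by $T$ and which satisfies*

$$\int(u-\tilde u)\,d\rho\le\min\{1/N,\ \Gamma/N^2\}.$$

*Proof.* Let $a<b$ be consecutive points of $\{0\}\cup T$, and let $t\in(a,b]$. If $a>0$, define $\theta\in[0,1]$ by $1/t=\theta/a+(1-\theta)/b$, and put $\tilde g_t=\theta g_a+(1-\theta)g_b$. If $a=0$, put $\tilde g_t=g_b$. Define $\tilde h_t$ in the same way from the functions $h_t(y)=\min\{1,y/t\}$, $y\ge0$.

We have $g_t(x)=\mathbb E\,h_t(x/B)$. This is trivial for $m=2$. For $m\ge3$ it follows by integrating the identity

$$\mathbb E[B^{-1}\mathbf 1\{B>y\}]=(m-1)(1-y)_+^{m-2}.$$

Consider $e=h_t-\tilde h_t$. It is nonnegative, because $s\mapsto\min\{1,sy\}$ is concave and nondecreasing. It vanishes outside $(a,b)$. On $(a,b)$ we have $\tilde h_t\ge h_b$ and $\tilde h_t\ge\tilde h_t(a)=a/t$, so

$$e\le\min\{1-t/b,\ 1-a/t\}.$$

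The interval $(a,b)$ contains none of the chosen quantiles, so $P(a<Z<b)\le1/N$. Moreover, $w(s)\ge(s/t)w(t)$ for $s\le t$, and $w(s)\ge w(t)$ for $s\ge t$. Therefore

$$\frac\Gamma N\ge\int_a^b\sqrt{w(s)}\,\frac{ds}s\ge\sqrt{w(t)}\,\big[(1-a/t)+(1-t/b)\big].$$

Together these facts give $\tilde g_t\le g_t$ and

$$\int(g_t-\tilde g_t)\,d\rho=\mathbb E\,e(Z)\le\min\Big\{\frac1N,\ \frac{\Gamma}{2N^2\sqrt{w(t)}}\Big\}.\tag{5}$$

Obtain $\tilde u$ by replacing $g_t$ with $\tilde g_t$ in (2). By (3), $\nu\{w\le s\}\le s$ for all $s>0$. Hence $\int w^{-1/2}d\nu\le1+\int_1^\infty y^{-2}dy=2$. Integrating (5) against $\nu$ finishes the proof. □

**Lemma 3.2.** *Let $m\ge3$, $0<\eta\le1$ and $0<\tau\le1$. Let $v$ be a mixture whose measure is carried by $[\tau,1]$. Then*

$$v(x)+v'(x)(y-x)\le(1+\eta)v(y)$$

*if either $0=x<y\le\eta\tau/m$ or $0<x<y\le\min\{1,(1+\sqrt\eta)x\}$.*

*Proof.* Bernoulli's inequality, applied to each term of (2), gives $v'(s)\ge v'(0)(1-ms/\tau)$. In the first case it follows that $v(y)\ge(1-\eta/2)v'(0)y$, and $(1+\eta)(1-\eta/2)\ge1$.

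In the second case, note that $v'$ is nonnegative, nonincreasing and convex. So there is $\kappa\ge0$ with $v'(s)\ge v'(x)-\kappa(s-x)$ for all $s$. Integrating over $[0,x]$ gives $v(x)\ge\kappa x^2/2$. Integrating over $[x,y]$ then gives

$$v(x)+v'(x)(y-x)-v(y)\le\kappa(y-x)^2/2\le\eta v(x)\le\eta v(y).\qquad\square$$

*Proof of Theorem 1.* Proposition 2 gives $\pi\le\pi_n$.

The difference of two nondecreasing functions with values in $[0,1]$ has oscillation at most one. Hence every mixture $v$ satisfies

$$\Pi(z,r)-\Pi(z,v)\le1.\tag{6}$$

Since $r$ belongs to the model, this settles the case $\lambda=1$.

Let $\lambda<1$. Take $u\in\mathfrak U$ and let $\tilde u$ be given by Lemma 3.1, so that

$$\mathbb E(u-\tilde u)(Y)+\epsilon^{-2}\int(u-\tilde u)\,d\mu\le\lambda.\tag{7}$$

Choose $c$ satisfying (B1) with $c_1=\lambda$ and $v_c=(1-\lambda)\tilde u$. Pointwise,

$$(\tilde u-r)^2-(u-r)^2=(u-\tilde u)(2r-u-\tilde u)\le2(u-\tilde u).$$

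By (7), $\|c^T\phi-r\|_{L_2(\mu)}^2\le(1-\lambda)^2(1+2\lambda)\epsilon^2\le\epsilon^2$, which is (B2). Condition (B3) follows from $\tilde u\le Kr$, from Lemma 3.2 when $m\ge3$, and from $(1-\lambda)(1+\eta)K\le K-\lambda$. Thus $c\in\mathfrak C$.

Finally, (6), the inequality $\tilde u\le u$ and (7) give

$$\pi_n(z)\le\Pi(z,\tilde u)+\lambda\le\Pi(z,u)+2\lambda.$$

Take the infimum over $u$. □

Under (H), $O(n\log n)$ linear inequalities suffice in (B3). Indeed, for $N\ge\Gamma$, define $\tau$ by $w(\tau)=N^{-4}$ and move every knot below $\tau$ to $\tau$. Only the second bound in (5) is then needed, and for $t\le\tau$ it is at least one. Theorem 1 is therefore unaffected, and a geometric grid has $I=O(N\log N)$.

A standard Slater argument carries any bound (4) over to optimal values. Suppose that $\mathfrak Z$ is convex, that $X(\cdot)$ and $f$ are concave, that $f$ has oscillation at most $R$, and that $\pi(\tilde z)=s>0$ for some $\tilde z$. Then $\pi$ is concave, so $(sz+\delta\tilde z)/(s+\delta)\in\Psi(0)$ for every $z\in\Psi_n(0)$. Hence

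$$0\le\sup_{\Psi_n(0)}f-\sup_{\Psi(0)}f\le R\delta/s.$$

## 4 Approximation of Higher Order RSD using Local Moments

For $m\ge3$ we can do better by recording local moments of $\nu$ instead of moving its mass to knots.

**Theorem 2.** *Let $m\ge3$ and assume (H). There is a constant $C$, depending only on $m,\epsilon,M,A,\alpha$, such that for every $n\ge C$ some model of size at most $n$ satisfies (4), and hence (1), with*

$$\delta=Cn^{-(m-1/2)}.$$

*The model is explicit and does not depend on $Y$. Its coefficient set is the linear image of the solution set of a system with $O(n^{1+1/(2m-2)}\log n)$ variables and constraints. One constraint is convex quadratic. The others are linear, or semidefinite of order at most $m$.*

We use two tools. The first is classical (Karlin and Studden 1966, Nesterov 2000). On a compact interval, the nonnegative polynomials of degree less than $m$ can be described by linear equations and two semidefinite constraints of order at most $m$. The same is true of the vectors of moments of orders $0,\dots,m-1$ of nonnegative measures.

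The second tool is a standard finite-field construction (see DeVore 2007).

**Lemma 4.1.** *For integers $l\ge0$ and $s<l/2$, there is a $2^l\times2^l$ matrix $S$ of rank at most $4^s$ whose entries differ from those of the identity by at most $(l-2s+2)2^{-s}$.*

*Proof.* If $s\le0$, take $S=0$. Otherwise index rows and columns by $2^l$ distinct polynomials of degree less than $\lceil l/s\rceil$ over the field with $2^s$ elements. Let each entry be the fraction of field elements at which the two polynomials agree.

Then $2^sS$ is the Gram matrix of the indicator vectors of their graphs, so the rank is at most $4^s$. The diagonal entries are one. The other entries are at most $(l/s)2^{-s}\le(l-2s+2)2^{-s}$. □

*Proof of Theorem 2.* Fix an integer $j\ge1$ and put $\eta=2^{-(2m-1)j}\le1/32$. Choose successively the least integers $L,k_1,k_2$ such that, with $\tau=2^{-k_1}$ and $\tau'=2^{-k_2}$,

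$$2^{-L(m-1)}\le\eta,\qquad KA\tau^\alpha\le\eta,\qquad\tau'\le\eta\tau/m.$$

Then $k_1,k_2=O(j)$ and $2^L\le2\eta^{-1/(m-1)}$.

*Step 1: local moments.* Divide each block $I_k=(2^{-k-1},2^{-k}]$, $k\ge0$, into $2^l$ equal half-open cells, called cells of level $l$. For $t$ in the level $l$ cell $(a,b]$, put

$$g_t^l(x)=1-(1-x/t)^{m-1}\mathbf 1\{x\le a\}.$$

For a mixture $v$, define $v^l$ by replacing $g_t$ with $g_t^l$ in (2). The functions $g_t^l$ and $g_t$ differ only on $(a,t)$, where $g_t^l=1$ and $1-x/t\le2^{-l}$. Hence

$$(1-\eta)v^L\le v\le v^L\le1.\tag{8}$$

Consider mixtures $v$ with measure $\nu=\sum_Q\nu_Q$, where $Q$ runs over the level $L$ cells in $(\tau,1]$ and $\nu_Q$ is carried by the closure of $Q$. Mass of $\nu_Q$ at the left endpoint of $Q$ is treated as lying in $Q$. This convention affects none of the estimates.

Let $y$ list the weights $q_k$ and the moments $\int t^{-i}d\nu_Q$ for $0\le i<m$. For $l\le L$, the function $v^l$ is linear in $y$ and is a polynomial of degree less than $m$ on each level $L$ cell. The function $r^L$ is also such a piecewise polynomial. Let $\mathcal Y$ be the set of these vectors $y$ for which

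$$\|v^L-r\|_{L_2(\mu)}\le\epsilon+\eta,\qquad(1-\eta)v^L\le Kr^L\ \text{ on }(\tau',1].\tag{9}$$

By the first tool, with moments taken in the variable $1/t$, the set $\mathcal Y$ is described by a system of the stated type and of size $O(k_22^L)$.

*Step 2: comparison with $\mathfrak U$.* Given $u\in\mathfrak U$, move the mass of its measure on $(0,\tau]$ to $\tau$. By (3), the resulting mixture $v$ satisfies $u-\eta\le v\le u$. By (8), $\|v^L-u\|_\infty\le\eta$ and $(1-\eta)v^L\le u\le Kr^L$. So its vector $y$ lies in $\mathcal Y$.

Conversely, let $y\in\mathcal Y$ come from a mixture $v$. By (8) and (9), $\|v-r\|_{L_2(\mu)}\le\epsilon+2\eta$ and $v\le(1-\eta)^{-2}Kr$ on $[\tau',1]$. For $x\le\tau'$, concavity and Lemma 3.2 give

$$v(x)\le v'(0)x\le(1+\eta)v(\tau')x/\tau',\qquad r(\tau')x/\tau'\le r(x).$$

Therefore

$$v\le(1+\eta)(1-\eta)^{-2}Kr\le(1+4\eta)Kr\quad\text{on }[0,1].\tag{10}$$

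Put $\lambda'=\min\{1,\ \max\{2\eta/\epsilon,\ 4\eta K/(K-1)\}\}$. Then $(1-\lambda')v+\lambda'r$ belongs to $\mathfrak U$ and lies within $O(\eta)$ of $v^L$ in the uniform norm.

*Step 3: reduction of the basis.* Write

$$v^L=v^0-\sum_{k<k_1}\sum_{l<L}d_{kl},\qquad d_{kl}=\sum_{Q\subseteq I_k}\int(g_t^l-g_t^{l+1})\,d\nu_Q .$$

Let $R=(a,b]$ be a level $l$ cell with midpoint $a'$. For $t$ in its left half, $g_t^l=g_t^{l+1}$. For $t$ in its right half, the binomial theorem gives

$$g_t^l-g_t^{l+1}=\sum_{i=0}^{m-1}\binom{m-1}{i}\Big(1-\frac{a'}t\Big)^{m-1-i}\Big(\frac{a'-a}t\Big)^i\psi_{R,i},$$

where

$$\psi_{R,i}(x)=\Big(\frac{a'-x}{a'-a}\Big)^i\mathbf 1\{a<x\le a'\}.$$

The coefficients are nonnegative and sum to $(1-a/t)^{m-1}\le2^{-l(m-1)}$. They are polynomials in $1/t$ of degree less than $m$. Hence $d_{kl}=\sum_i\sum_{R\subseteq I_k}\beta_{R,i}\psi_{R,i}$, with $\beta$ linear in $y$. By (10),

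$$\sum_{i,R}|\beta_{R,i}|\le2^{-l(m-1)}v(2^{-k})\le2KA\,2^{-\alpha k-l(m-1)}.\tag{11}$$

Put $\theta=\alpha/(2m)$ and $j_k=j-\lfloor\theta k\rfloor$. If $l\le2j_k$, keep $d_{kl}$ unchanged. If $l=2j_k+h$ with $h\ge1$, multiply each of the $m$ vectors $(\beta_{R,i})_R\in\mathbb R^{2^l}$ by the matrix of Lemma 4.1 with $s=j_k-h$. Let $\hat v_y$ be the function obtained from $v^L$ in this way. It is linear in $y$.

For fixed $k$, $l$ and $i$, the functions $\psi_{R,i}$ are bounded by one and vanish outside disjoint intervals. So (11) and Lemma 4.1 yield

$$\|\hat v_y-v^L\|_\infty\le2KA\sum_{k\ge0}2^{-\alpha k-(2m-1)j_k}\sum_{h\ge1}(3h+2)2^{-h(m-2)}\le16KA\,\eta\sum_{k\ge0}2^{-\theta k}.$$

The functions $v^0$ lie in a space of dimension at most $m(k_1+1)$. Thus all $\hat v_y$ lie in one space $V$ with

$$\dim V\le m(k_1+1)+m\sum_{k\ge0}\Big(2\cdot4^{j_k}+\sum_{h\ge1}4^{j_k-h}\Big)\le C_14^j.$$

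*Step 4: the model.* Let $\phi$ be a basis of $V$, and let $\mathfrak C$ be the set of coordinate vectors of the functions $\hat v_y$ with $y\in\mathcal Y$. By Steps 2 and 3, the uniform Hausdorff distance between $\{c^T\phi:c\in\mathfrak C\}$ and $\mathfrak U$ is at most $C_2\eta$. The offset $\gamma=2C_2\eta$ then gives (4) with $\delta=4C_2\eta$.

Take the largest $j$ with $C_14^j\le n$. Then $\eta=O(n^{-(m-1/2)})$ and $k_22^L=O(n^{1+1/(2m-2)}\log n)$. □

The functions $\hat v_y$ need not be concave. However, Step 2 turns a minimizing $y$ into a utility $u\in\mathfrak U$ with $\Pi(z,u)\le\pi_n(z)$. So whenever the model rejects $z$, it supplies a valid cut from a concave utility, as a cut generation method requires.

## 5 Lower Bounds for Approximate Models

In this section we write $\pi(X)$ and $\pi_n(X)$ for an arbitrary outcome $X$. A model *has accuracy $\delta$* if, for every law of $X$ on $[0,1]$,

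$$\pi(X)\ge0\ \Longrightarrow\ \pi_n(X)\ge0\ \Longrightarrow\ \pi(X)\ge-\delta.$$

This asks only for the last two inclusions in (1). We say that $X$ is *accepted* if $\pi_n(X)\ge0$.

**Theorem 3.** *Fix $m,\epsilon,M,\mu$ and $r$. Suppose that $P_Y\ge\kappa\,dx$ on some open interval, with $\kappa>0$. There is $c_0>0$, independent of $n$, such that every model of size $n$ and accuracy $\delta$ satisfies*

*(a) $\delta\ge c_0\,n^{-\max\{2,\,m-1/2\}}$;*

*(b) $\delta\ge c_0\,n^{-2}$ if it is homogeneous;*

*(c) $\delta\ge c_0/n$ if it is the Bernstein model.*

*Moreover:*

*(d) If $\epsilon=1$, then for every $n$ there is a benchmark for which every model of size $n$ and accuracy $\delta$ has $\delta\ge c_m/n$, where $c_m>0$ depends only on $m$.*

Theorems 1 and 2 are thus optimal for each reference utility satisfying (H) and each such benchmark. The proof perturbs the law of the benchmark, using the following lemma.

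**Lemma 5.1.** *Under the assumption of Theorem 3, there are an open interval $J\subset(0,1)$ and $\lambda_0>0$ with the following property. If $D\in C^m$ has compact support in $J$ and $D^{(m)}\ge-\kappa$, then $P_Y+D^{(m)}dx$ is the law of an outcome $X_D$, and*

$$\pi(X_D)\le-\lambda_0\max D.$$

*If also $D\le0$, then $\pi(X_D)\ge0$.*

*Proof.* Inside the given interval choose $J=(a,b)$, with $a>0$, to which the measure of $r$ in (2) gives mass at most $\epsilon/2$. The function $D^{(m)}$ is orthogonal to all polynomials of degree less than $m$, so $P_Y+D^{(m)}dx$ is a probability measure. Taylor's formula gives

$$\int g_tD^{(m)}dx=-(m-1)!\,t^{1-m}D(t),\qquad t\in(0,1].\tag{12}$$

This proves the last assertion.

Now move the mass of the measure of $r$ on $J$ to $b$. The resulting mixture $v$ satisfies $r-\epsilon/2\le v\le r$ and $\int vD^{(m)}dx=0$. For $t\in J$ we have $g_t(x)\le(m-1)x/a\le(m-1)r(x)/a$. Put

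$$\lambda_0=\min\{\epsilon/2,\ (M-1)a/(m-1)\}.$$

Then $(1-\lambda_0)v+\lambda_0g_t\in\mathfrak U$ for every $t\in J$. Apply (12) at a maximizer $t\in J$ of $D$. □

*Proof of Theorem 3.* Fix a compact interval $J'\subset J$ of length $\ell>0$. Fix a smooth function $\chi$ with compact support in $J$, with $0\le\chi\le1$ and $\chi=1$ on $J'$. Fix also a smooth function $\zeta$ with compact support in $(0,1)$ and $\zeta(1/2)=1$. Below, $\theta>0$ is a sufficiently small constant. Neither $\theta$ nor the constants $C$, $C_1$ depend on $n$ or on the model.

*(a)* Divide $J'$ into $2n$ intervals of length $h=\ell/(2n)$, with left endpoints $x_i$. For $\sigma\in\mathbb R^{2n}$ put

$$D(x)=h^m\sum_i\sigma_i\,\zeta\big((x-x_i)/h\big).$$

On the $i$th interval, $|D^{(m)}|\le C|\sigma_i|$. The vectors $\sigma$ with $\int\phi D^{(m)}dx=0$ form a subspace $E$ of dimension at least $n$.

Let $m=2$. Choose $\sigma\in E$ with $\|\sigma\|_\infty=1=\sigma_i$ for some $i$. The model does not distinguish $X_{\theta D}$ from $Y$, so it accepts $X_{\theta D}$. Lemma 5.1 gives $\delta\ge\lambda_0\theta h^2$.

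Let $m\ge3$. The orthogonal projection $P$ onto $E$ has trace at least $n$, so $P_{ii}\ge1/2$ for some $i$. The vector $\sigma=\sqrt n\,Pe_i$ has $\sigma_i\ge\sqrt n/2$ and $\|\sigma\|_1\le\sqrt2\,n$. If $t$ is the midpoint of the $i$th interval, then

$$D(t)\ge\sqrt n\,h^m/2,\qquad\int|D^{(m)}|\,dx\le C_1.$$

The function $D^{(m)}$ may be too negative to be added to $P_Y$, so we first construct a feasible outcome that can absorb it. Put

$$F(x)=\frac1{(m-1)!}\int_t^x(x-s)^{m-1}|D^{(m)}(s)|\,ds,\qquad D_0(x)=\chi(x)\big(F(x)-C_1(x-t)^2\big).$$

Since $|F(x)|\le C_1|x-t|^{m-1}\le C_1(x-t)^2$, we have $D_0\le0$ and $D_0(t)=0$. Also $F^{(m)}=|D^{(m)}|$, and the lower derivatives of $F$ are bounded by $C_1$. Leibniz's rule gives $D_0^{(m)}\ge|D^{(m)}|-C$.

Lemma 5.1 therefore applies to both $\theta D_0$ and $\theta(D_0+D)$. The first outcome is feasible, and hence accepted. The second has the same expectation of $\phi$, so it is accepted too. Thus $\delta\ge\lambda_0\theta D(t)\ge c_0n^{1/2-m}$.

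*(b)* Let $v=c^T\phi$ with $c\in\mathfrak C$. If $D\le0$ is smooth with compact support in $J$, a small multiple of $D$ gives a feasible outcome. Since $\gamma=0$, its acceptance implies $\int vD^{(m)}dx\ge0$. So $D\mapsto-\int vD^{(m)}dx$ is a positive distribution, that is, a nonnegative Radon measure $\omega_v$ on $J$. These measures span a space of dimension at most $n$.

Take equally spaced points $t_0,\dots,t_n\in J'$ with spacing $h=\ell/n$, and put

$$D_i(x)=\chi(x)\big(h^2/8-(x-t_i)^2\big).$$

Then $|D_i^{(m)}|\le C$. Suppose that $\delta<\lambda_0\theta h^2/8$. By Lemma 5.1 each $X_{\theta D_i}$ is rejected, so some function $v_i$ of the model has $\int D_i\,d\omega_{v_i}>0$.

Normalize $\chi\omega_{v_i}$ to a probability measure $\bar\omega_i$. Its second moment about $t_i$ is less than $h^2/8$. By Markov's inequality it gives mass more than $1/2$ to $U_i=(t_i-h/2,t_i+h/2)$. The intervals $U_k$ are disjoint, so the matrix $(\bar\omega_i(U_k))_{i,k}$ is strictly diagonally dominant. The $n+1$ measures $\omega_{v_i}$ are then linearly independent, a contradiction.

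*(c)* The Bernstein model of size $n$ has degree $n-1$. Its coefficient conditions make $(-1)^{m-1}v^{(m)}$, for each of its functions $v$, a nonnegative combination of the polynomials $b(x)=x^i(1-x)^{n-1-m-i}$.

Let $t$ be the midpoint of $J'$ and $h=\ell/(2\sqrt n)$. On $J'$ we have $-Cn\le(\log b)''\le0$. With $\beta=(\log b)'(t)$, there is therefore a constant $c'\in(0,1]$, independent of $n$ and $i$, such that

$$c'\,b(t)e^{\beta y}\le b(t+y)\le b(t)e^{\beta y},\qquad|y|\le h.$$

Both $y^2$ and $\cosh\beta y$ are nondecreasing on $[0,h]$. Chebyshev's integral inequality now gives

$$\int_{-h}^hy^2b(t+y)\,dy\ge\frac{c'h^2}3\int_{-h}^hb(t+y)\,dy.$$

The function $D(x)=\chi(x)\big(c'h^2/3-(x-t)^2\big)$ is nonpositive for $|x-t|>h$. Hence $\int Db\,dx\le0$ for every $b$. Integration by parts gives $\int vD^{(m)}dx\ge0$, so $X_{\theta D}$ is accepted. By Lemma 5.1, $\delta\ge\lambda_0\theta c'h^2/3$.

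*(d)* Let $Y$ have density $2^{k+1}/(n+1)$ on $(2^{-k-1},2^{-k}]$ for $k=0,\dots,n$. Put

$$D(x)=\frac1{n+1}\sum_{k=0}^n\sigma_k\,2^{-(k+1)(m-1)}\,\zeta(2^{k+1}x-1).$$

Choose $\sigma\in\mathbb R^{n+1}$ with $\int\phi D^{(m)}dx=0$ and $\|\sigma\|_\infty=1=\sigma_k$ for some $k$. With $\theta=1/\|\zeta^{(m)}\|_\infty$, the measure $P_Y+\theta D^{(m)}dx$ is the law of an accepted outcome. Since $\epsilon=1$, every $g_t$ belongs to $\mathfrak U$. Formula (12) at $t=3\cdot2^{-k-2}$ gives $\delta\ge\theta(2/3)^{m-1}/(n+1)$. □

## 6 Case Study: Portfolio Investment

The computational study of Hu and Stepanyan (2015) uses the support $[0,2]$, the reference utility $\sqrt{x/2}$, the level $\epsilon=0.1$, and degrees up to 4500. It does not report the constant $M$ in (A4), so we take $M=9$, which gives $K=10$.

On this support their bound satisfies $\Lambda(n)>28\,n^{-1/4}$, which still exceeds $3$ at degree 4500. In Theorem 1 we have $\Gamma=4+2\log10<8.61$ and $\delta_N<1740/N^2$. For $m\in\{2,3\}$, the same 4501 basis functions therefore guarantee an error below $3.5\times10^{-4}$.

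The table compares the sizes that the two guarantees call for. Its entries come from the bounds, not from numerical experiments.

| Error $\delta$ | Degree needed for $\Lambda(n)\le\delta$ | Size sufficient in Theorem 1 |
|---|---|---|
| $10^{-2}$ | more than $6\times10^{13}$ | 837 |
| $10^{-3}$ | more than $6\times10^{17}$ | 2641 |
| $10^{-4}$ | more than $6\times10^{21}$ | 8345 |

Raising $K$ from $10$ to $10^6$ multiplies the middle column by $10^{20}$ and less than doubles the last.

## 7 Conclusions

For Hölder continuous reference utilities, the optimal error of an RSD approximation with $n$ basis functions has order $n^{-2}$ among homogeneous models and $n^{-\max\{2,m-1/2\}}$ among all models. The rate $1/n$ holds without the Hölder condition, and it is optimal for classical stochastic dominance in the worst case over benchmarks.

Two questions remain open. Parts (a)–(c) of Theorem 3 need a benchmark with a density component, and finitely supported benchmarks may allow faster rates. Also, the model of Theorem 2 uses $O(n^{1+1/(2m-2)}\log n)$ auxiliary variables, and we do not know whether $O(n)$ suffice.
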